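\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\PA}{\mathbf{PA}}
\newcommand{\NDE}{\mathbf{NDE}}

\title{A Short Proof of Identifiability for\\ Invariant Causal Prediction with Local Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the causal parents of a target can be recovered from several environments that share the distribution of the target noise, but each have their own linear model. The main theorem of Mey and Castro states that, outside a null set of coefficients and noise variances, a set of covariates that omits a parent cannot have invariant residuals. We give a short proof of this theorem. It adds the covariates to the regression in causal order, and uses only a Gram--Schmidt step, Fubini's theorem and the fact that a quadratic has at most two roots. The original assumption that the mechanisms are polynomial in the target is not needed.
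\end{abstract}

\section{Introduction}

Suppose that a target variable and its candidate causes are recorded in several \emph{environments}, and that we want to know which candidates are direct causes. Invariant causal prediction (ICP), due to \citet{peters}, looks for sets of covariates whose regression residuals behave in the same way everywhere. \citet{mey} proposed a \emph{local} version, in which the coefficients may change freely between environments and only the distribution of the target noise is shared. For example, the same quantities may drive the temperature of a reactor in several plants, with a different strength in each plant but with the same random disturbance.

A regression that is refitted in each environment might compensate for an omitted parent. The main identifiability result of \citet[Theorem~1]{mey} says that this happens only on a null set of parameters. The difficult case is a regression on descendants of the target, because their distribution changes non-linearly with the coefficients of the target. The original proof handles this by arguing that the residual variance is a non-constant rational function of one coefficient.

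Our proof never examines how the descendants depend on the coefficients. We fix \emph{two} coefficient vectors and ask when they give the same residual risk. If their risks differ before a descendant is added to the regression, then they still differ afterwards, except for at most two values of the noise variance of that descendant. Induction leaves only the easy case without descendants.

Section~\ref{sec:related} reviews earlier work and the ideas we take from it, and Section~\ref{sec:setting} describes the model. The theorem is stated in Section~\ref{sec:ident} and discussed in Section~\ref{sec:discussion}. Appendices~\ref{app:lemma} and~\ref{app:theorem} contain the complete proof.

\section{Related work}\label{sec:related}

\citet{peters} prove identifiability for ICP in linear Gaussian models under several types of interventions on the covariates. Non-linear and sequential versions of ICP are due to \citet{heinze} and \citet{pfister}. More recently, \citet{montagna} identify an entire non-linear causal graph from two auxiliary environments. All of these works keep the mechanism of the target fixed. \citet{du} let its coefficients vary, but use a different notion of invariance and a fully linear model.

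The closest work is \citet{mey}, whose proof of the theorem is the only one we know of. Our base case is their first case, written with projections. Splitting off the noise of a sink node and varying its variance are also ideas from their proof, and arguments with a youngest node already appear in \citet{peters}. The formula for adding one regressor is classical \citep{frisch}, and counting roots along lines is the usual way to show that a polynomial has a null zero set \citep{okamoto}. Our last step is the familiar fact that a distribution has no atoms if two independent draws almost surely differ. What we contribute is the induction for pairs of coefficient vectors. It replaces the rationality argument and the second case of the original proof.

\section{Setting}\label{sec:setting}

There are $E\geq 2$ environments. In environment $e\in[E]$ we have $n^e\geq 1$ observations, which form a target vector $Y^e\in\mathbb{R}^{n^e}$ and a covariate matrix $X^e\in\mathbb{R}^{n^e\times D}$. We write $X^e_d$ for column $d$ and $X^e_S$ for the columns in $S\subseteq[D]$. A second subscript $i$ selects observation $i$. The set $S^*\subseteq[D]$ of causal parents is specified as follows.

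\begin{ass}\label{ass:target}
In each environment $Y^e=X^e\beta^e+\varepsilon^e$, and $S^*$ is the union of the supports of the vectors $\beta^e$. The entries of $\varepsilon^e$ are pairwise independent, satisfy $\varepsilon^e_i\indep X^e_{S^*,i}$, and follow one zero mean distribution $F^*$ that does not depend on $e$.
\end{ass}

We identify $\beta^e$ with its restriction to $S^*$. The rows of $X^e$ need not be independent or identically distributed.

\subsection{Additional Notation}

The target gets the index $y:=D+1$, so that $X^e_y:=Y^e$. In a directed acyclic graph, $\PA(d)$ is the set of parents of $d$, and $\NDE(d)$ is the set of nodes other than $d$ and its descendants. For random vectors we put $\langle U,V\rangle:=\Ex[U^\top V]$ and $\|U\|^2:=\langle U,U\rangle$. A \emph{null} set is a set of Lebesgue measure zero. By Fubini's theorem, a Borel set is null if it meets every line parallel to a given coordinate axis in finitely many points.

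\section{On generic identifiability of the parents}\label{sec:ident}

For $S\subseteq[D]$, the population regression coefficients and residuals are
\[
\tilde\beta^e_S:=\Ex[(X^e_S)^\top X^e_S]^\dagger\,\Ex[(X^e_S)^\top Y^e],
\qquad r^e_S:=Y^e-X^e_S\tilde\beta^e_S,
\]
where $\dagger$ is the Moore--Penrose inverse and $r^e_\emptyset:=Y^e$. The hypothesis studied by \citet{mey} is
\[
H_{0,S}:\quad\text{the variables $r^e_{S,i}$, for $e\in[E]$ and $i\in[n^e]$, all have the same distribution.}
\]
At the population level, their method returns the intersection $\tilde S$ of all $S$ for which $H_{0,S}$ is true.

\subsection{False positives}

Under Assumption~\ref{ass:target}, the noise $\varepsilon^e$ is orthogonal to the columns of $X^e_{S^*}$, so $r^e_{S^*}=\varepsilon^e$. Hence $H_{0,S^*}$ is true and $\tilde S\subseteq S^*$.

\subsection{False negatives}

For the reverse inclusion, $H_{0,S}$ must fail whenever $S$ omits a parent. This needs a model for the covariates, but only in one environment $e$.

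\begin{ass}\label{ass:sem}
The covariates have finite variance in every environment. For environment $e$ there is a directed acyclic graph $G$ on $[D]\cup\{y\}$ with $\PA(y)=S^*$, and there are Borel functions $f_d$, such that for all $d\in[D]$ and $i\in[n^e]$
\begin{equation}\label{eq:sem}
X^e_{d,i}=f_d\bigl(X^e_{\PA(d),i}\bigr)+\delta^e_{d,i},
\qquad \delta^e_{d,i}\indep X^e_{\NDE(d),i}.
\end{equation}
The variance $\Delta^e_{d,i}$ of $\delta^e_{d,i}$ lies in $(0,\infty)$.
\end{ass}

\citet{mey} require in addition that each $f_d$ is a polynomial in the target.

A statement about almost all $(\beta^v,\beta^e,\Delta^e)$, where $v$ is a second environment, refers to a family of models in which these parameters vary and everything else stays fixed. The original leaves this family implicit, so we spell it out.
\begin{enumerate}
\item[(P1)] The graph, the functions $f_d$ and the noise means are fixed. The joint law of $(\varepsilon^e,\delta^e)$ depends only on $\Delta^e$. Changing $\Delta^e_{d,i}$ does not change the joint law of the noise entries other than $\delta^e_{d,i}$.
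\item[(P2)] The law of $(X^v,Y^v)$ does not depend on $\beta^e$.
\item[(P3)] The second moments of the data are Borel functions of the parameters.
\end{enumerate}
The standard example is rescaled noise,
\begin{equation}\label{eq:scale}
\delta^e_{d,i}=m_{d,i}+(\Delta^e_{d,i})^{1/2}\,\xi_{d,i},
\end{equation}
with fixed numbers $m_{d,i}$ and fixed variables $\xi_{d,i}$ of mean zero and variance one. Condition (P1) also lets the shape of the noise change with its variance. Condition (P2) lets environment $v$ depend on $\Delta^e$, so the two environments may share their noise variances. If an environment satisfies the assumptions only on a Borel set of its parameters, all parameter sets below are restricted accordingly.

\begin{rem}\label{rem:reading}
As in the original proof, we take $F^*$ to have finite variance, and we read \eqref{eq:sem} as independence from the whole vector of non-descendants. The original assumptions do not list the first condition, and they display the second for one non-descendant at a time. Appendix~\ref{app:literal} extends our proof to infinite variance and, for the family \eqref{eq:scale}, to pairwise independence.
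\end{rem}

\begin{thm}[{\citealp[Theorem~1]{mey}, without the polynomial condition}]\label{thm:main}
Suppose that Assumption~\ref{ass:target} holds, that environment $e$ satisfies Assumption~\ref{ass:sem}, and that $v\neq e$. For every $S\subseteq[D]$ with $S^*\not\subseteq S$ there is a null set
\[
M_0\subset\mathbb{R}^{|S^*|}\times\mathbb{R}^{|S^*|}\times(0,\infty)^{D\times n^e}
\]
such that $H_{0,S}$ is false whenever $(\beta^v,\beta^e,\Delta^e)\notin M_0$.
\end{thm}

The proof works with the residual risk
\[
R^e_S(\beta^e,\Delta^e):=\|r^e_S\|^2=\min_\gamma\|Y^e-X^e_S\gamma\|^2,
\]
and with $R^v_S(\beta^v,\Delta^e)$, defined in the same way. Both are Borel by (P3), since the minimum equals the infimum over rational $\gamma$. The key step is that ties in the risk are rare.

\begin{lem}\label{lem:ties}
Under the assumptions of Theorem~\ref{thm:main}, for every $S$ with $S^*\not\subseteq S$ the following set is null:
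\[
N_S:=\bigl\{(\beta,\beta',\Delta):R^e_S(\beta,\Delta)=R^e_S(\beta',\Delta)\bigr\}.
\]
\end{lem}

We outline the argument here and give the details in Appendix~\ref{app:proofs}.

\medskip
\noindent\textit{\textbf{Sketch Proof.} If all of $S$ precedes the target, the risk is a quadratic in the coefficient of an omitted parent. Adding a later covariate with noise variance $t$ lowers the risk by $a/(b+t)$, where $a$, $b$ and the previous risk do not depend on $t$. A new tie therefore forces a quadratic equation in $t$, and the lemma follows by induction. Finally, if $A$ is the set of coefficients $\beta^e$ that match the risk of environment $v$, then $A\times A$ consists of ties. So $A$ is null for almost every $\Delta^e$.}
\medskip

As there are only finitely many sets $S$, the theorem gives $\tilde S=S^*$ for almost all parameters.

\section{Discussion}\label{sec:discussion}

\paragraph{Comparison with the original proof.}
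The proof of \citet{mey} uses a closed form of the Moore--Penrose inverse, rationality of the residual variance in a coefficient and in a noise variance, and a comparison of limits in which both tend to infinity. None of these is needed here. Avoiding rationality also matters for the scope of the theorem, because their assumption allows arbitrary functions of the \emph{children} of the target. Take $Y=\beta X_1+\varepsilon$, $X_2=Y+\delta_2$ and $X_3=\sin X_2+\delta_3$, where $X_1$ and the noises are independent standard Gaussians. Then $\|Y\|^2-R_{\{3\}}$ is positive and decays faster than any power of $\beta$, so the residual variance is not rational in $\beta$. Our proof covers such models.

\paragraph{The role of the noise variances.}
The exceptional set has to involve $\Delta^e$, even for mechanisms that are linear in the target. Let $X_1$ be symmetric with $\mathbf{P}(X_1=0)=\frac12$, and put $I:=\mathbf{1}\{X_1=0\}$. Consider environments that differ only in $\beta$, with
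\begin{equation}\label{eq:example}
Y=\beta X_1+\varepsilon,\qquad X_2=(1-I/2)\,Y+\delta_2,
\end{equation}
where $X_1,\varepsilon,\delta_2$ are independent and $\varepsilon$ is standard Gaussian. Then $Y-X_2=I\varepsilon/2-\delta_2$ and $\Ex[(Y-X_2)X_2]=\frac18-\Ex[\delta_2^2]$. If $\Ex[\delta_2^2]=\frac18$, the residual for $S=\{2\}$ is therefore $I\varepsilon/2-\delta_2$, and $H_{0,\{2\}}$ is true for \emph{all} coefficients. For centered noise this happens at the single value $\Delta_2=\frac18$. If the mean of $\delta_2$ could move as $(\frac18-\Delta_2)^{1/2}$, it would happen on an interval. This is why (P1) fixes the means.

\paragraph{Limitations.}
Theorem~\ref{thm:main} is a population statement. It gives no lower bound on the difference between the risks of two environments, which a finite sample guarantee would need. \citet{mey} give such guarantees for independent Gaussian covariates, and we have not revisited them.

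\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:ties}}\label{app:lemma}

\begin{proof}
We drop the superscript $e$ and fix a topological order $\prec$ of $G$. Let $Q_S$ be the orthogonal projection onto the orthogonal complement of $\operatorname{span}\{X_j:j\in S\}$, so that $R_S=\|Q_SY\|^2$. For $d\in[D]$, split off the centered noise of the first observation:
\[
X_d=Z_d+\eta_d,\qquad \eta_d:=(\delta_{d,1}-\Ex[\delta_{d,1}],0,\dots,0)^\top .
\]
The first entry of $Z_d$ is a function of $X_{\PA(d),1}$. Hence \eqref{eq:sem} gives
\begin{equation}\label{eq:orth}
\|\eta_d\|^2=\Delta_{d,1},\qquad
\langle\eta_d,Z_d\rangle=0,\qquad
\langle\eta_d,X_j\rangle=0\quad\text{for all nodes } j\prec d.
\end{equation}
So $\eta_d$ is orthogonal to all earlier covariates but not to $X_d$, and $X_1,\dots,X_D$ are linearly independent. We use induction on the number of elements of $S$ that come after $y$.

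\medskip\noindent\textbf{Base case.}
Suppose all of $S$ precedes $y$, and pick $u\in S^*\setminus S$. The joint law of $(X_{S\cup S^*},\varepsilon)$ does not depend on $\beta$. Therefore
\[
R_S(\beta,\Delta)=\Bigl\|\sum_{j\in S^*}\beta_j\,Q_SX_j+Q_S\varepsilon\Bigr\|^2
\]
is a quadratic in $\beta_u$ with leading coefficient $\|Q_SX_u\|^2>0$. Each line parallel to the $\beta_u$-axis thus meets $N_S$ at most twice, and $N_S$ is null.

\medskip\noindent\textbf{Induction step.}
Let $d\succ y$ be the last element of $S$, and put $T:=S\setminus\{d\}$ and $t:=\Delta_{d,1}$. By \eqref{eq:orth} we have $Q_TX_d=Q_TZ_d+\eta_d$, and $\eta_d$ is orthogonal to $Q_TY$ and $Q_TZ_d$. One Gram--Schmidt step gives
\begin{equation}\label{eq:step}
R_S=R_T-\frac{\langle Q_TY,Q_TX_d\rangle^2}{\|Q_TX_d\|^2}=R_T-\frac{a}{b+t},
\end{equation}
where $a:=\langle Q_TY,Q_TZ_d\rangle^2$ and $b:=\|Q_TZ_d\|^2$. The variables $X_T$, $Y$ and $Z_d$ are functions of the noise entries other than $\delta_{d,1}$. By (P1), none of $R_T$, $a$ and $b$ depends on $t$.

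Now fix all coordinates of $(\beta,\beta',\Delta)$ except $t$, and mark the quantities at $\beta'$ with a prime. By \eqref{eq:step}, the tie $R_S=R_S'$ is equivalent to
\begin{equation}\label{eq:quadratic}
(R_T-R_T')(b+t)(b'+t)=a(b'+t)-a'(b+t).
\end{equation}
Outside $N_T$ this is a quadratic equation in $t$ with non-zero leading coefficient. Each line parallel to the $t$-axis thus meets $N_S\setminus N_T$ at most twice, so this set is null. As $N_T$ is null by induction, so is $N_S$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

\begin{proof}
If $H_{0,S}$ is true, all residuals have the same second moment. The parameters then lie in the Borel set
\[
M_0:=\bigl\{(\beta^v,\beta^e,\Delta):R^e_S(\beta^e,\Delta)/n^e=R^v_S(\beta^v,\Delta)/n^v\bigr\}.
\]
By Lemma~\ref{lem:ties} and Fubini's theorem, the section $\{(\beta,\beta'):(\beta,\beta',\Delta)\in N_S\}$ is null for almost every $\Delta$. Fix such a $\Delta$ and any $\beta^v$, and let $A:=\{\beta^e:(\beta^v,\beta^e,\Delta)\in M_0\}$. The function $R^e_S(\cdot,\Delta)$ is constant on $A$, so $A\times A$ lies in that section. Hence $A$ is null. By Fubini's theorem, $M_0$ is null.
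\end{proof}

\section{The Variants in Remark~\ref{rem:reading}}\label{app:literal}

The proof above does not use this appendix. The two modifications below can be combined.

\paragraph{Target noise with infinite variance.}
Assume only that the products $X_{j,i}Y_i$ with $j\in S$ are integrable, so that $\tilde\beta_S$ is defined. Let $V$ be the span of the $X_j$ with $j\in S\cup S^*$ and, in environment $e$, of the $\eta_d$ with $d\succ y$. By the independence assumptions, $U_i\varepsilon_i$ is integrable for all $U\in V$. Extend the inner product of $V$ to a symmetric bilinear form on $V\oplus\mathbb{R}\varepsilon$ by setting $\langle U,\varepsilon\rangle:=\Ex[U^\top\varepsilon]$ and $\langle\varepsilon,\varepsilon\rangle:=0$. The proof of Lemma~\ref{lem:ties} uses positivity only inside $V$, so it applies unchanged to
\[
R_S:=\langle r_S,r_S\rangle=\sum_i\Ex[r_{S,i}^2-\varepsilon_i^2]
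=\sum_i\lim_{K\to\infty}\Bigl(\Ex[\min(r_{S,i}^2,K)]-\Ex[\min(\varepsilon_i^2,K)]\Bigr).
\]
The last equality is dominated convergence. It shows that each summand depends only on $F^*$ and the law of $r_{S,i}$ \citep[cf.][]{simons}. So $H_{0,S}$ still implies $R^e_S/n^e=R^v_S/n^v$, and Appendix~\ref{app:theorem} applies.

\paragraph{Pairwise independence.}
Take the family \eqref{eq:scale}, and assume only that $\delta_{d,i}\indep X_{j,i}$ for each $j\in\NDE(d)$ separately. The only change in \eqref{eq:orth} is that $\langle\eta_d,Z_d\rangle=\kappa\sqrt t$, where $t=\Delta_{d,1}$ and $\kappa$ does not depend on $t$. If $X_d$ lies in the span of the earlier covariates, then $0=\langle\eta_d,X_d\rangle=\kappa\sqrt t+t$, which holds for at most one $t>0$. After removing a null set of parameters, the covariates are therefore linearly independent. The denominator in \eqref{eq:step} becomes $b+2\kappa\sqrt t+t$, and \eqref{eq:quadratic} becomes a quartic in $\sqrt t$ with the same leading coefficient. The proof goes through with four roots in place of two.

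Under pairwise independence, some restriction such as \eqref{eq:scale} is necessary. Add two independent centered Gaussian covariates $X_3,X_4$ to \eqref{eq:example}, and add $B:=\operatorname{sign}(X_3X_4)$ to the mechanism of $X_2$. Let $\delta_2:=\mu\xi-\lambda B$, where $\xi$ is an independent standard Gaussian and $(1-\lambda)^2+\mu^2=\frac18$. Then $\delta_2$ is independent of each single non-descendant, and $\Ex[(B+\delta_2)^2]=\frac18$. So $H_{0,\{2\}}$ is true for all coefficients, while $\Delta_2=2\lambda-\frac78$ ranges over an interval.

\end{document}
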